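\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}

\newcommand{\mA}{\bm{A}}
\newcommand{\mB}{\bm{B}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mF}{\bm{F}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mK}{\bm{K}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mO}{\bm{O}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mT}{\bm{T}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\mXi}{\bm{\Xi}}
\newcommand{\Gt}{\widetilde{\bm{G}}}
\newcommand{\Wt}{\widetilde{\bm{W}}}
\newcommand{\Zt}{\widetilde{\bm{Z}}}
\newcommand{\Bb}{\bar{\bm{B}}}
\newcommand{\Db}{\bar{\bm{D}}}
\newcommand{\Gb}{\bar{\bm{G}}}
\newcommand{\Hb}{\bar{\bm{H}}}
\newcommand{\col}{\bar{\bm{b}}}
\newcommand{\dlim}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
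\DeclareMathOperator{\diag}{diag}
\newenvironment{pf}{\noindent{\bf Proof.}\quad}{\hfill$\blacksquare$\par\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{A Short Proof of the Limit Theorem for a Wishart Matrix with Block-wise Dispersed Population Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheena and Takemura proved that, when the population eigenvalues split into blocks of infinitely different sizes, the rescaled eigenvalues and eigenvectors of a Wishart matrix give rise to independent Wishart and normal matrices. We give a short proof of their theorem. We hold the Bartlett factor of the Wishart matrix fixed while the population eigenvalues move. The convergence is then almost sure, and it comes down to the fact that a block triangular orthogonal matrix is block diagonal. No eigenvalue density, local coordinates or perturbation expansion is used. The proof treats any number of blocks at once, with the ratios of the scales tending to zero at arbitrary rates. It also gives the convergence of moment generating functions and the asymptotic risks of a family of orthogonally equivariant estimators.
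\end{abstract}

\section{Introduction}
\label{sec:intro}

The eigenvalues of a covariance matrix $\Sig$ often fall into groups of very different sizes. A factor model with weak noise is the standard example. If $\Sig=\mF\mF'+\sigma^2\mI_p$ with $\mF$ of rank $m$, then $p-m$ eigenvalues equal $\sigma^2$, while the other $m$ stay away from zero as $\sigma\to0$. One would like to know the law of the sample eigenvalues and eigenvectors when the sample size is fixed and the groups move far apart.

Takemura and Sheena (2005) found the limit law for groups of size one. Sheena and Takemura (2006), referred to as ST below, found it for groups of any size. Their main result is Theorem 2 of ST, for two blocks, together with its extension to $k$ blocks in Theorem 3 of ST. Our purpose is to prove these theorems by an elementary argument.

The setting is as follows. Let $\mS\sim\mW_p(n,\Sig)$, where $n\ge p$ is fixed, and write
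\[
\Sig=\Gam\Lam\Gam',\qquad \mS=\mG\mL\mG',\qquad \Gt=(\widetilde g_{ij})=\Gam'\mG .
\]
Here $\Gam$ and $\mG$ are orthogonal, and $\Lam=\diag(\lambda_1,\ldots,\lambda_p)$ and $\mL=\diag(l_1,\ldots,l_p)$ have positive nonincreasing diagonals. The signs of the columns of $\mG$ are chosen so that $\widetilde g_{ii}\ge0$. Fix $0=m_0<m_1<\cdots<m_k=p$, put $\bar m_s=m_s-m_{s-1}$, and write $[i]=s$ when $m_{s-1}<i\le m_s$. Suppose that
\[
\lambda_i=\xi_i\alpha_{[i]},\qquad l_i=d_i\alpha_{[i]},\qquad 1\le i\le p,
\]
where the $\xi_i>0$ are fixed and the second equation defines $d_i$. Put $\mXi=\diag(\xi_1,\ldots,\xi_p)$ and $\mD=\diag(d_1,\ldots,d_p)$. All limits are taken along an arbitrary sequence of scales $(\alpha_1,\ldots,\alpha_k)$ such that
\[
\rho=\max_{1\le s<k}\alpha_{s+1}/\alpha_s\to0 .
\]
Thus $\lambda_j/\lambda_i\to0$ whenever $[i]<[j]$. We denote the $(s,t)$ block of a matrix $\mA$ by $\mA_{st}$, and shorten $\mA_{ss}$ to $\mA_s$ when $\mA$ is diagonal. The statistics studied in ST are
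\begin{equation}
\label{eq:stat}
\Wt_{ss}=\Gt_{ss}\mD_s\Gt_{ss}',\qquad
\Zt_{st}=(\alpha_t/\alpha_s)^{1/2}\,\mXi_s^{-1/2}\Gt_{st}\mD_t^{1/2}\quad(t<s).
\end{equation}
The theorem says that in the limit the former are Wishart, the latter are standard normal, and all of them are independent.

The proof in ST, which is the only one we know of, starts from the joint density of $(\mL,\Gt)$. It covers the orthogonal group by charts, introduces a partition of unity, rescales the coordinates, dominates the resulting integrands, and identifies the limiting measure by invariance. This is done for $k=2$. For larger $k$ the joint limit is replaced by an iterated one, and the uniformity needed for that step is not proved there.

We work with one matrix identity instead. Let $\mT$ be the triangular Bartlett factor of the standardized Wishart matrix. Then $\Lam^{-1/2}\Gt\mL^{1/2}=\mT\mH$ for an orthogonal $\mH$. With $\mT$ held fixed, the scales force both $\Gt$ and $\mH$ to become block triangular, and hence block diagonal. The Wishart limits then come from the diagonal blocks of $\mT$, and the normal limits are rotations of its subdiagonal blocks. There is no induction on $k$, and no result of ST or of Takemura and Sheena (2005) is used.

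Several ingredients have appeared before. The matrix $\Lam^{-1/2}\Gt\mL^{1/2}$ occurs in the risk calculation of ST. Our bound (\ref{eq:eig}) is a pathwise version of the tightness statement in Lemma 1 of Takemura and Sheena (2005), and the second estimate in (\ref{eq:small}) is essentially the one that proves Theorem 1 of ST. In numerical analysis, a matrix such as $\Lam^{1/2}\mT\mT'\Lam^{1/2}$ is called graded. Its eigenvalues were studied by Stewart and Zhang (1991), and its eigenvectors, including their small components, by Stewart (2001). For one-parameter families, Usevich and Barthelm\'e (2024) use regularized inverses to express the limiting eigenvalues and eigenvectors through successive Schur complements. Our Lemma \ref{lem:det} describes the same phenomenon, which we do not claim as new; we prove it directly in the form that the theorem needs. Jung and Marron (2009, Corollary 1) hold the standardized data fixed to obtain almost sure consistency of eigenspaces in a related high-dimensional problem. Deducing a limit law for eigenvectors from a deterministic limit is a classical method (Anderson (1963)). Identifying limit points is also a familiar way to prove continuity of matrix decompositions; see, e.g., Appendix C of Ravishankar and Bresler (2015).

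Subsection \ref{subsec:tri} sets up the triangular representation, and Subsection \ref{subsec:main} proves the theorem. The remaining parts show that the applications in ST also follow. Subsection \ref{subsec:exp} treats expectations, and Section \ref{sec:est} obtains the asymptotic risks for $k$ blocks. The Appendix verifies the standard fact that the spectral decomposition is almost surely unique.

We use two further conventions. For symmetric matrices, $\mA\le\mA^*$ means that $\mA^*-\mA$ is nonnegative definite. A spectral decomposition $\mA=\mO\bm{\Delta}\mO'$ is called \emph{normalized} if the diagonal of $\bm{\Delta}$ is nonincreasing and the diagonal of the orthogonal matrix $\mO$ is nonnegative. For example, $\Gt\mL\Gt'$ is a normalized decomposition of $\Gam'\mS\Gam$.

\section{Asymptotic Distribution}
\label{sec:asym}

\subsection{Triangular Representation}
\label{subsec:tri}

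We use three textbook facts.
\begin{itemize}
\item[(F1)] \emph{Bartlett decomposition} (Muirhead (1982), Theorems 3.2.14 and 3.2.5). Let $\nu\ge q$. Let $\mT=(t_{ij})$ be a $q\times q$ lower triangular matrix with independent entries, where $t_{ii}>0$, $t_{ii}^2\sim\chi^2_{\nu-i+1}$, and $t_{ij}\sim N(0,1)$ for $i>j$. Then $\mA\mT\mT'\mA'\sim\mW_q(\nu,\mA\mA')$ for every fixed nonsingular $\mA$.
\item[(F2)] \emph{Monotonicity of eigenvalues} (Horn and Johnson (1985), Corollary 7.7.4). If $\mA\le\mA^*$, then for each $j$ the $j$th largest eigenvalue of $\mA$ is at most that of $\mA^*$.
\item[(F3)] \emph{Uniqueness.} A nonsingular Wishart matrix almost surely has exactly one normalized spectral decomposition. This is already needed to define the statistics (\ref{eq:stat}); see the Appendix.
\end{itemize}

Take one matrix $\mT$ as in (F1), with $q=p$ and $\nu=n$. The law of the statistics (\ref{eq:stat}) does not depend on how $\mS$ is constructed. We may therefore set $\mS=\Gam\Lam^{1/2}\mT\mT'\Lam^{1/2}\Gam'$, \emph{with the same $\mT$ for every term of the sequence}. Then
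\begin{equation}
\label{eq:couple}
\Gt\mL\Gt'=\Lam^{1/2}\mT\mT'\Lam^{1/2}.
\end{equation}
Define $\mB=(b_{ij})$ and $\mH$ by
\begin{equation}
\label{eq:key}
\mB=\Lam^{-1/2}\Gt\mL^{1/2}=\mT\mH .
\end{equation}
By (\ref{eq:couple}) we have $\mB\mB'=\mT\mT'$, so $\mH$ is orthogonal. The blocks of $\mB$ on and below the diagonal are
\begin{equation}
\label{eq:blocks}
\mB_{ss}=\mXi_s^{-1/2}\Gt_{ss}\mD_s^{1/2},\qquad \mB_{st}=\Zt_{st}\quad(t<s).
\end{equation}

\subsection{Main Results}
\label{subsec:main}

We begin with a statement that involves no probability.

\begin{lem}
\label{lem:det}
Fix a nonsingular lower triangular matrix $\mT$. Suppose that each of the matrices
\[
\mW_{ss}=\mXi_s^{1/2}\mT_{ss}\mT_{ss}'\mXi_s^{1/2},\qquad 1\le s\le k,
\]
has a unique normalized spectral decomposition $\Gb_s\Db_s\Gb_s'$. Then, as $\rho\to0$,
\[
\Gt\to\diag(\Gb_1,\ldots,\Gb_k),\quad
\mD\to\diag(\Db_1,\ldots,\Db_k),\quad
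\mH\to\diag(\Hb_1,\ldots,\Hb_k),
\]
where $\Hb_s=\mT_{ss}^{-1}\mXi_s^{-1/2}\Gb_s\Db_s^{1/2}$ is orthogonal and depends on $\mT$ only through $\mT_{ss}$.
\end{lem}

\begin{pf}
Choose $\kappa>0$ with $\kappa^{-1}\mI_p\le\mT\mT'\le\kappa\mI_p$. Then $\kappa^{-1}\Lam\le\Gt\mL\Gt'\le\kappa\Lam$ by (\ref{eq:couple}), and (F2) gives
\begin{equation}
\label{eq:eig}
\kappa^{-1}\le l_j/\lambda_j=d_j/\xi_j\le\kappa,\qquad 1\le j\le p .
\end{equation}
Hence $(\Gt,\mD,\mH)$ stays in a compact set. It suffices to identify its limit $(\mG^*,\mD^*,\mH^*)$ along an arbitrary convergent subsequence.

By (\ref{eq:key}), $\lambda_i b_{ij}^2=l_j\widetilde g_{ij}^{\,2}$. Also $\widetilde g_{ij}^{\,2}\le1$ and $b_{ij}^2\le\kappa$, because $\Gt\Gt'=\mI_p$ and $\mB\mB'\le\kappa\mI_p$. Together with (\ref{eq:eig}), this yields
\begin{equation}
\label{eq:small}
b_{ij}^2\le\kappa\,\frac{\lambda_j}{\lambda_i}\to0\quad\text{if }[i]<[j],
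\qquad
\widetilde g_{ij}^{\,2}\le\kappa^2\,\frac{\lambda_i}{\lambda_j}\to0\quad\text{if }[i]>[j].
\end{equation}
So $\mT\mH^*$, and with it $\mH^*$, is block lower triangular, while $\mG^*$ is block upper triangular. A block triangular orthogonal matrix is block diagonal, since its transpose equals its inverse, which is block triangular on the same side. Therefore $\mG^*$ and $\mH^*$ are block diagonal, with orthogonal diagonal blocks.

The first equation in (\ref{eq:blocks}) now has the limit
\begin{equation}
\label{eq:diag}
\mT_{ss}\mH^*_{ss}=\mXi_s^{-1/2}\mG^*_{ss}(\mD_s^*)^{1/2}.
\end{equation}
Multiply on the left by $\mXi_s^{1/2}$, and then multiply each side by its transpose. This gives $\mW_{ss}=\mG^*_{ss}\mD_s^*(\mG^*_{ss})'$. The decomposition is normalized, because weak inequalities pass to the limit. By uniqueness, $\mG^*_{ss}=\Gb_s$ and $\mD_s^*=\Db_s$. Then (\ref{eq:diag}) gives $\mH^*_{ss}=\Hb_s$.
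\end{pf}

The next result is Theorem 3 of ST. The case $k=2$, $m_1=m$, $(\alpha_1,\alpha_2)=(\alpha,\beta)$ is their Theorem 2.

\begin{theorem}
\label{thm:main}
As $\rho\to0$, the matrices $\Wt_{ss}$ and $\Zt_{st}$ converge jointly in distribution, with
\begin{align*}
\Wt_{ss}&\dlim\mW_{\bar m_s}(n-m_{s-1},\mXi_s), && 1\le s\le k,\\
\Zt_{st}&\dlim\bm{N}_{\bar m_s\times\bar m_t}(\bm{0},\mI_{\bar m_s}\otimes\mI_{\bar m_t}), && 1\le t<s\le k,
\end{align*}
and the limits are mutually independent.
\end{theorem}

\begin{pf}
The blocks $\mT_{st}$, $t\le s$, are independent. The block $\mT_{ss}$ is itself of the form in (F1), with $q=\bar m_s$ and $\nu=n-m_{s-1}$. Hence the matrices $\mW_{ss}$ are independent and have the stated Wishart laws. By (F3), Lemma \ref{lem:det} applies to almost every $\mT$. In view of (\ref{eq:key}) and (\ref{eq:blocks}), almost surely
\[
\Wt_{ss}\to\Gb_s\Db_s\Gb_s'=\mW_{ss},\qquad
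\Zt_{st}=(\mT\mH)_{st}\to\mZ_{st}:=\mT_{st}\Hb_t\quad(t<s).
\]
Now condition on $\mT_{11},\ldots,\mT_{kk}$. This fixes every $\mW_{ss}$ and every $\Hb_t$, while the $\mT_{st}$, $t<s$, remain independent standard normal matrices. Right multiplication by a fixed orthogonal matrix preserves the standard normal law. So the $\mZ_{st}$ are conditionally independent standard normal matrices. Their conditional law does not depend on the condition, so they are also independent of $(\mW_{11},\ldots,\mW_{kk})$.
\end{pf}

Lemma \ref{lem:det} also shows that $\Gt$ converges almost surely to a block diagonal orthogonal matrix, which gives Theorem 1 of ST.

\subsection{Convergence of Expectations}
\label{subsec:exp}

We have shown that $\mB\to\Bb=\mT\diag(\Hb_1,\ldots,\Hb_k)$ almost surely. The blocks of the limit are
\begin{equation}
\label{eq:Bbar}
\Bb_{ss}=\mXi_s^{-1/2}\Gb_s\Db_s^{1/2},\qquad
\Bb_{st}=\mZ_{st},\quad \Bb_{ts}=\bm{0}\quad(t<s).
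\end{equation}

\begin{cor}
\label{cor:exp}
Let $f$ be a continuous function on $p\times p$ matrices such that $|f(\mA)|\le M\exp(a\tr\mA\mA')$ for some constants $M$ and $a<1/2$. Then $E[f(\mB)]\to E[f(\Bb)]$ as $\rho\to0$.
\end{cor}

\begin{pf}
The variable $\tr\mB\mB'=\tr\mT\mT'\sim\chi^2_{np}$ is the same for every term of the sequence, and $E[\exp(a\chi^2_{np})]<\infty$. Apply dominated convergence.
\end{pf}

Since $\Wt_{ss}=\mXi_s^{1/2}\mB_{ss}\mB_{ss}'\mXi_s^{1/2}$ and $\Zt_{st}=\mB_{st}$, all joint moments in Theorem \ref{thm:main} converge. So does the moment generating function
\[
E\Bigl[\exp\Bigl(\sum_s\tr\Wt_{ss}\bm{\Theta}_{ss}+\sum_{t<s}\tr\Zt_{st}\bm{\Theta}_{st}\Bigr)\Bigr]
\]
whenever each $\mXi_s^{-1}-2\bm{\Theta}_{ss}$ is symmetric and positive definite. The growth condition in Corollary \ref{cor:exp} is that of the auxiliary Lemma 1 of ST. That lemma allows more general integrands, described in local coordinates, and we do not reprove it in that generality. The corollary covers both uses made of it in ST, namely the moment generating function and the risks below.

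\section{Application to Estimation of $\Sig$}
\label{sec:est}

\subsection{Estimators and Loss Functions}

As in ST, consider $\widehat{\Sig}=\mG\mL^{1/2}\mC\mL^{1/2}\mG'$, where $\mC=\diag(c_1,\ldots,c_p)$ is constant and positive definite. The matrix $\widehat{\Sig}\Sig^{-1}$ is similar to $\mB\mC\mB'$. Hence the entropy loss and the quadratic loss are
\begin{equation}
\label{eq:loss}
L_1=\tr\mB\mC\mB'-\log|\mC|-\log|\mT\mT'|-p,\qquad
L_2=\tr(\mB\mC\mB'-\mI_p)^2 .
\end{equation}
Let $R_{s1}$ and $R_{s2}$ be the entropy and quadratic risks of $\Gb_s\Db_s^{1/2}\mC_s\Db_s^{1/2}\Gb_s'$ as an estimator of $\mXi_s$ based on $\mW_{ss}$. With $\mK_s=\Bb_{ss}'\Bb_{ss}$, they are
\begin{align*}
R_{s1}&=E[\tr\mC_s\mK_s-\log|\mC_s|-\log|\mT_{ss}\mT_{ss}'|]-\bar m_s,\\
R_{s2}&=E[\tr(\mC_s\mK_s)^2-2\tr\mC_s\mK_s]+\bar m_s .
\end{align*}

\subsection{Asymptotic Risk}

For $k=2$ the following decomposition is Theorem 4 of ST.

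\begin{theorem}
\label{thm:risk}
Put $r_s=p-m_s$ and $\gamma_s=\tr\mC_s$. As $\rho\to0$,
\begin{align*}
E[L_1]\to{}&\sum_{s=1}^k(R_{s1}+r_s\gamma_s),\\
E[L_2]\to{}&\sum_{s=1}^k\Bigl\{R_{s2}+r_s\bigl(2E[\tr\mC_s^2\mK_s]+(r_s+1)\tr\mC_s^2+\gamma_s^2-2\gamma_s\bigr)\Bigr\}\\
&+2\sum_{t<s}\gamma_t\bigl(E[\tr\mC_s\mK_s]+r_s\gamma_s\bigr).
\end{align*}
\end{theorem}

\begin{pf}
The term $\log|\mT\mT'|=\sum_s\log|\mT_{ss}\mT_{ss}'|$ is integrable and does not depend on the scales. The other terms in (\ref{eq:loss}) are polynomials in $\mB$. By Corollary \ref{cor:exp}, the limits are found by replacing $\mB$ with $\Bb$.

By (\ref{eq:Bbar}), $(\Bb'\Bb)_{ss}=\mK_s+\mV_s$, where $\mV_s=\sum_{u>s}\mZ_{us}'\mZ_{us}$ is independent of $\mK_s$ and has mean $r_s\mI_{\bar m_s}$. Hence
\begin{equation}
\label{eq:first}
E[\tr\Bb\mC\Bb']=\sum_s\bigl(E[\tr\mC_s\mK_s]+r_s\gamma_s\bigr),
\end{equation}
which proves the first formula.

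Next, $\tr(\Bb\mC\Bb')^2=\sum_{i,j}c_ic_j(\col_i'\col_j)^2$, where $\col_i$ is the $i$th column of $\Bb$. An entry of $\mV_s$ has second moment $r_s(r_s+2)$ on the diagonal and $r_s$ off it. So the pairs with $[i]=[j]=s$ contribute
\[
E[\tr(\mC_s\mK_s)^2]+2r_sE[\tr\mC_s^2\mK_s]+r_s(r_s+1)\tr\mC_s^2+r_s\gamma_s^2
\]
to the expectation. If $[i]=t<s=[j]$, then $\col_j$ vanishes outside blocks $s,\ldots,k$. In these blocks the entries of $\col_i$ are independent standard normal variables, independent of $\col_j$. Thus $E[(\col_i'\col_j)^2]=E[\col_j'\col_j]$. Counted in both orders, these pairs contribute $2\gamma_t(E[\tr\mC_s\mK_s]+r_s\gamma_s)$. Summing the contributions, subtracting twice (\ref{eq:first}) and adding $p$ gives the second formula.
\end{pf}

\appendix
\section{Appendix: Proof of (F3)}

For a symmetric $q\times q$ matrix $\mA$ and the $i$th coordinate vector $\bm{e}_i$, put
\[
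P_i(\mA)=\det(\bm{e}_i,\mA\bm{e}_i,\ldots,\mA^{q-1}\bm{e}_i).
\]
This is a polynomial in the entries of $\mA$. Suppose that $\mA=\mO\diag(\delta_1,\ldots,\delta_q)\mO'$ with $\mO=(o_{ij})$ orthogonal. The $j$th entry of $\mO'\mA^h\bm{e}_i$ is $o_{ij}\delta_j^h$, so Vandermonde's formula gives
\[
P_i(\mA)=\pm\prod_{j}o_{ij}\prod_{j<h}(\delta_j-\delta_h).
\]
Taking distinct $\delta_j$ and an $\mO$ whose $i$th row has no zero entry shows that $P_i$ is not the zero polynomial. The set where $P_1\cdots P_q$ vanishes is therefore Lebesgue null. A nonsingular Wishart matrix has a density, so it avoids this set almost surely.

Outside this set the eigenvalues are distinct, which determines each column of $\mO$ up to sign. Moreover $o_{ii}\ne0$, so the condition $o_{ii}\ge0$ determines the signs. This proves (F3). At such a matrix $\mA$ the decomposition is also continuous, because every limit point of normalized decompositions of matrices tending to $\mA$ is a normalized decomposition of $\mA$. In particular, all the factors used above are measurable.

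\end{document}
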